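\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{Identifying a Mixture of Interventions from Marginals:\\ A Short Proof Using Minimum Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovery of mixing proportions in a mixture of single-node interventions on a known causal Bayesian network. Sinha, Chauhan, Maiti, Poddar and Goel proved that one-variable marginals determine these proportions, provided each node has a category to which no component of the mixture sets it.

We prove their theorem in a few lines and without linear algebra. Once interventions on earlier nodes are subtracted, the marginal of a node equals a multiple of its ground marginal plus the vector of proportions we are looking for. That vector is non-negative and has a zero entry, so the multiple is a minimum of known ratios, as in two-component mixture proportion estimation. The proof gives an explicit recursion, which takes quadratically many arithmetic operations and is continuous in the mixture marginals.
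\end{abstract}

\section{Introduction}

\subsection{Motivation}
A causal Bayesian network \cite{Pearl} describes both how a system behaves when left alone and how it responds when a variable is forced to take a value. If different samples undergo different interventions and nobody records which, the data follow a mixture of interventional distributions. Sinha et al.\ \cite{Sinha} introduced this model for e-commerce analytics, where the mixing proportions explain a shift in reported metrics and only per-variable totals can be seen.

\subsubsection*{Research problem}
The task is to compute the mixing proportions from the graph and the one-variable marginals of the mixture and its components. Theorem 1 of \cite{Sinha} says that this is possible, and Corollary 1 there says that it can be done efficiently. Our aim is a simpler proof of both statements.

\subsubsection*{Caveat and assumptions}
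The marginals alone can leave the proportions undetermined. The hypothesis of \cite{Sinha} is that every node has a category whose intervention has weight zero. These categories are not known in advance, so two competing solutions may omit different ones. We work under this hypothesis and add no other.

\subsection{Our contributions}
\begin{itemize}
\item We give a self-contained proof of the identifiability theorem (Theorem \ref{thm:main}) that consists of one identity and one minimum.
\item The proof replaces the search through candidate solutions in \cite{Sinha} by a formula, from which the efficient algorithm is immediate (Corollary \ref{cor:alg}).
\item The formula can also be applied to estimated marginals, and we bound the resulting error (Corollary \ref{cor:noise}).
\end{itemize}

\subsection{Relevant prior work}
The closest work is \cite{Sinha}, to which the model, the theorem and the idea of treating the nodes in topological order are due. At a node with $K$ categories, their proof eliminates the weight of the ground distribution and obtains a singular $K\times K$ system. Row reduction shows that the rank is $K-1$ and that the solutions form a line. One lemma intersects this line with the $K$ coordinate hyperplanes, and a second shows that at most one of the intersection points is non-negative. We keep the topological order but do not eliminate the ground weight. The matrix then never arises, and neither the rank computation nor the two lemmas are needed.

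Kumar and Sinha \cite{KS} allow interventions on several nodes at once. Their theorem takes the joint distribution of the mixture as input and assumes a strictly positive joint ground distribution, so it does not contain the theorem considered here. Their proof rests on the same singular system (Lemma 4.1 of the arXiv version). Kumar, Shiragur and Uhler \cite{KSU} study mixtures of interventions in linear Gaussian models. We know of no earlier simplification of the proof in \cite{Sinha}.

The minimum ratio comes from mixture proportion estimation. Blanchard, Lee and Scott \cite{BLS} showed that if $F=(1-\kappa)G+\kappa H$ and $G$ contains no positive multiple of $H$, then $\kappa$ is the infimum of $F(S)/H(S)$ over events with $H(S)>0$; see also \cite[Section 2.1]{Zhu}. For a network with one node, Theorem \ref{thm:main} is essentially the finite case of their result. What we add is the observation that every node of a network reduces to this case after a subtraction. The finite case takes one sentence to prove, and our proof includes that sentence.

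\subsection{Preliminaries}
Write $[n]=\{1,\dots,n\}$. The variable $X_i$ takes values in a finite set $C_i$ of categories.

\begin{definition}[Causal Bayesian network, \cite{Pearl}]\label{def:cbn}
A causal Bayesian network $\mathcal M$ consists of a directed acyclic graph on $X_1,\dots,X_n$ and, for each node, a conditional distribution $P(y_k\mid pa_k)$ given its parents. Its ground distribution is $P(y)=\prod_{k}P(y_k\mid pa_k)$. The distribution $P_{i,\alpha}$ of the intervention $do(X_i=\alpha)$ is the same product with the $i$th factor replaced by $\mathbf 1[y_i=\alpha]$.
\end{definition}

\begin{definition}[Mixture of perfect interventions, \cite{Sinha}]\label{def:mix}
Such a mixture is a distribution
\[
P_{mix}=\pi_\phi P+\sum_{i\in[n]}\sum_{\alpha\in C_i}\pi_{i,\alpha}P_{i,\alpha},
\]
where the mixing proportions $\pi_\phi$ and $\pi_{i,\alpha}$ are non-negative and sum to $1$.
\end{definition}

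Number the nodes so that parents precede their children. Let $p(j,\beta)$, $p_{i,\alpha}(j,\beta)$ and $p_{mix}(j,\beta)$ be the probabilities of $X_j=\beta$ under $P$, $P_{i,\alpha}$ and $P_{mix}$. All we need from the network is the standard fact that an intervention fixes its target and has no effect on earlier nodes:
\begin{equation}\label{eq:causal}
p_{j,\alpha}(j,\beta)=\mathbf 1[\alpha=\beta],
\qquad\qquad
p_{i,\alpha}(j,\beta)=p(j,\beta)\quad\text{for } i>j.
\end{equation}
The first equality is immediate from Definition \ref{def:cbn}. For the second, sum the product over $y_n,y_{n-1},\dots,y_{j+1}$ in that order. Each summation removes the last factor, and the first $j$ factors are the same for $P_{i,\alpha}$ as for $P$.

\subsection{Organization of the paper}
Section \ref{sec:main} states the problem, explains the role of the assumption and proves the theorem. Section \ref{sec:noise} treats estimated marginals, and Section \ref{sec:end} concludes. The appendix is needed only for Section \ref{sec:noise}.

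\section{Problem statement, assumptions and identifiability algorithm}\label{sec:main}

By Definition \ref{def:mix}, the mixing proportions solve the linear system
\begin{equation}\label{eq:system}
p_{mix}(j,\beta)=\pi_\phi\,p(j,\beta)+\sum_{i\in[n]}\sum_{\alpha\in C_i}\pi_{i,\alpha}\,p_{i,\alpha}(j,\beta)
\qquad(j\in[n],\ \beta\in C_j).
\end{equation}

\begin{problem}[\cite{Sinha}]\label{prob}
From the graph of $\mathcal M$ and all the numbers $p(j,\beta)$, $p_{i,\alpha}(j,\beta)$ and $p_{mix}(j,\beta)$, compute the mixing proportions.
\end{problem}

\subsection{Identifiability issues}
A single binary node shows what kind of uniqueness one can ask for. The following is adapted from \cite[Example 1]{Sinha} and \cite[Section 3]{KS}.

\begin{example}\label{ex:one}
Let $n=1$ and $C_1=\{0,1\}$, and list solutions as $(\pi_\phi,\pi_{1,0},\pi_{1,1})$.
\begin{enumerate}
\item[(a)] For $P=(\frac12,\frac12)$ and $P_{mix}=(\frac34,\frac14)$, the solutions of \eqref{eq:system} are $(t,\frac34-\frac t2,\frac14-\frac t2)$. They are non-negative for all $t\in[0,\frac12]$, and they omit an intervention for both $t=\frac12$ and $t=\frac32$. Only the two requirements together single out one solution.
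\item[(b)] For $P=P_{mix}=(1,0)$, every $(t,1-t,0)$ with $t\in[0,1]$ is a non-negative solution. Thus it is not enough to omit a category of ground probability zero.
\end{enumerate}
\end{example}

\subsection{Assumptions to ensure identifiability}
Let $C_j^+=\{\beta\in C_j: p(j,\beta)>0\}$.

\begin{assumption}\label{ass}
Each node $j$ has a category $\alpha_j\in C_j^+$ with $\pi_{j,\alpha_j}=0$.
\end{assumption}

The proof in \cite{Sinha} discards categories of ground probability zero, so that $C_j^+=C_j$. Assumption \ref{ass} is then exactly their Assumption 1. Example \ref{ex:one}(b) shows that some such convention is necessary. Our wording also allows the null categories to stay in the model and to be intervened on. As in \cite{Sinha}, and as Example \ref{ex:one}(a) requires, uniqueness is among non-negative solutions that satisfy the assumption, each with its own choice of the $\alpha_j$.

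\begin{theorem}[Identifiability; Theorem 1 of \cite{Sinha}, with an explicit solution]\label{thm:main}
If the mixing proportions satisfy Assumption \ref{ass}, then they are the only non-negative solution of \eqref{eq:system} that does so. They are given, for $j=1,\dots,n$ in turn and $\beta\in C_j$, by
\begin{gather}
r_j(\beta)=p_{mix}(j,\beta)-\sum_{i<j}\sum_{\alpha\in C_i}\pi_{i,\alpha}\,p_{i,\alpha}(j,\beta),\label{eq:r}\\
c_j=\min_{\gamma\in C_j^+}\frac{r_j(\gamma)}{p(j,\gamma)},
\qquad\qquad
\pi_{j,\beta}=r_j(\beta)-c_j\,p(j,\beta),\label{eq:pi}
\end{gather}
and finally $\pi_\phi=c_n$.
\end{theorem}

\begin{proof}
Let $\pi$ be any non-negative solution satisfying Assumption \ref{ass}. Define $r_j$ by \eqref{eq:r} and put $c_j=\pi_\phi+\sum_{i>j}\sum_{\alpha}\pi_{i,\alpha}$, so that $c_n=\pi_\phi$. By \eqref{eq:causal}, equation \eqref{eq:system} reads
\[
r_j(\beta)=\pi_{j,\beta}+c_j\,p(j,\beta).
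\]
Since $\pi_{j,\beta}\ge0$, we have $r_j(\beta)/p(j,\beta)\ge c_j$ for all $\beta\in C_j^+$, with equality at $\beta=\alpha_j$. This proves \eqref{eq:pi}. Formulas \eqref{eq:r} and \eqref{eq:pi} express the proportions at node $j$ through the given marginals and the proportions at earlier nodes, so by induction on $j$ they determine $\pi$.
\end{proof}

\begin{corollary}[Corollary 1 of \cite{Sinha}, with an explicit count]\label{cor:alg}
Let $N=\sum_j|C_j|$. Under Assumption \ref{ass}, Problem \ref{prob} can be solved exactly and deterministically with $O(N^2)$ arithmetic operations and comparisons.
\end{corollary}

\begin{proof}
A topological order can be found in $O(n^2)$ steps, and $n\le N$. Each of the $N$ numbers in \eqref{eq:r} costs $O(N)$ operations, and \eqref{eq:pi} costs $O(|C_j|)$ at node $j$.
\end{proof}

\begin{example}
Let $X_1$ be a fair bit and let the bit $X_2$ copy $X_1$ with probability $\frac34$, so both ground marginals are $(0.5,0.5)$. Suppose the mixture has marginals $(0.3,0.7)$ for $X_1$ and $(0.5,0.5)$ for $X_2$. Then $c_1=0.6$ and $(\pi_{1,0},\pi_{1,1})=(0,0.4)$. Next,
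\[
r_2=(0.5,0.5)-0.4\,(0.25,0.75)=(0.4,0.2),
\]
so $\pi_\phi=c_2=0.4$ and $(\pi_{2,0},\pi_{2,1})=(0.2,0)$. The recursion finds an intervention on $X_2$ even though the marginal of $X_2$ has not moved.
\end{example}

\section{Recovery from estimated marginals}\label{sec:noise}

When $p_{mix}$ is only estimated, \cite{Sinha} turn to numerical optimization. The recursion \eqref{eq:r}--\eqref{eq:pi} makes sense for arbitrary real inputs in place of $p_{mix}$, so another option is to run it unchanged. The following bound is proved in Appendix \ref{app}.

\begin{corollary}\label{cor:noise}
Suppose Assumption \ref{ass} holds, and let $\rho$ be the smallest positive value of $p(j,\beta)$. Let $\hat\pi$ be the output of the recursion on estimates that satisfy $\sum_{\beta}|\hat p_{mix}(j,\beta)-p_{mix}(j,\beta)|\le\epsilon$ for every $j$. Then each coordinate of $\hat\pi$ is within $(2+1/\rho)^n\epsilon$ of the true mixing proportion.
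\end{corollary}

In particular, running the recursion on the empirical marginals of independent samples gives a consistent estimator. The bound is exponential in $n$, and $\hat\pi$ need not be a probability vector. We make no claim about how it compares with the method of \cite{Sinha} on finite samples.

\section{Conclusion and future work}\label{sec:end}

Identifying a mixture of single-node interventions from marginals amounts to $n$ two-component mixture problems, taken in topological order and each solved by a minimum ratio. It would be useful to know for which networks the error in Corollary \ref{cor:noise} grows only polynomially with $n$, and which marginals suffice for the multi-node mixtures of \cite{KS}.

\appendix
\section{Proof from Section \ref{sec:noise}}\label{app}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
Hats denote quantities computed from the estimates. Put $e_j=\sum_\beta|\hat\pi_{j,\beta}-\pi_{j,\beta}|$ and $u_j=\epsilon+e_1+\dots+e_j$, with $u_0=\epsilon$. Each $p_{i,\alpha}(j,\cdot)$ is a probability vector, so \eqref{eq:r} gives
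\[
\sum_\beta|\hat r_j(\beta)-r_j(\beta)|\le u_{j-1}.
\]
Every ratio in \eqref{eq:pi} therefore changes by at most $u_{j-1}/\rho$, and hence $|\hat c_j-c_j|\le u_{j-1}/\rho$. Since $p(j,\cdot)$ is a probability vector, \eqref{eq:pi} now gives $e_j\le(1+1/\rho)u_{j-1}$. Thus $u_j\le(2+1/\rho)u_{j-1}$, and so $u_j\le(2+1/\rho)^j\epsilon$. The error in each $\hat\pi_{j,\beta}$ is at most $u_n$, and the error in $\hat\pi_\phi=\hat c_n$ is at most $u_{n-1}/\rho$. Both are at most $(2+1/\rho)^n\epsilon$.
\end{proof}

\end{document}
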